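# The Optimal Fraction of Satisfied Customers in Product Recommendations with Disengagement

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform learns a new customer's preferences by recommending products, and she may leave after any product that falls below her tolerance. We ask what fraction of customers can be served with sublinear regret.

**Academic / Practical Relevance:** Bastani et al. (2022) introduced this metric and bounded it from below for one algorithm on a cubical product set. Their bound is always below one half, and the optimal value was left undetermined.

**Methodology:** We reduce the problem to a noiseless game with $d$ probes, where $d$ is the number of latent features. We also analyze an algorithm that gradually expands its exploration set, and prove matching impossibility results by pairing customers with opposing tastes.

**Results:** For every compact product set and every prior with a density, the optimal fraction equals the value of the probing game. In the setting of Bastani et al., it has a closed form. It is attained at any regret rate growing faster than $\log T$, but not at rate $\log T$. Capping regret at $R$ loses a further fraction $\Theta(\sqrt{\log T/R})$. Fixed exploration sets may satisfy an exponentially small fraction even when the optimum tends to one.

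**Managerial Implications:** A platform with a rich product set should begin with the most widely tolerated product and widen its offering as evidence accumulates. It then loses little beyond the customers who reject that first product.

*Key words:* bandits, recommendation systems, disengagement, safe exploration

## 1. Introduction

Learning a customer's tastes requires showing her products that she may dislike. If she can respond by leaving, no policy serves everyone well. Bastani, Harsha, Perakis and Singhvi (2022), henceforth BHPS, therefore evaluate a policy by its *fraction of satisfied customers* (FSC): the prior probability of the customers whose expected regret is sublinear in the horizon $T$.

Their Constrained Bandit explores within a set of similar products chosen in advance. Their main theorem (Theorem 2) considers the product set $[-1,1]^d$ and a Gaussian prior. It gives $\tilde{\mathcal O}(\sqrt T)$ regret on a set of customers, together with a lower bound on the probability of that set.

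This leaves open how large the FSC can be, what happens for other product sets, and how much regret the satisfied customers must bear. We answer these three questions with matching upper and lower bounds.

### 1.1. Main Contributions

1. *Optimal fraction:* For every compact product set, including every finite catalog, the optimal FSC is the value of a noiseless problem with $d$ probes (Theorem 1). It does not depend on the noise, the link function or the disengagement propensity.

2. *Optimal regret:* On convex product sets, an explicit algorithm attains the optimal FSC. On polytopes, including the cube of BHPS, its regret is $\mathcal O(\omega_T\log T)$ for any prescribed $\omega_T\to\infty$. The factor $\omega_T$ cannot be removed (Theorem 2(a,b)).

3. *Finite horizons:* We determine, up to constants, how many more customers are lost when regret is capped at $R$ (Theorem 2(c)). The impossibility half holds for each instance covered by the theorem.

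4. *Limits of fixed sets:* Fixing the exploration set in advance is optimal among policies that do not use $T$. We find a sharp threshold beyond which these policies satisfy exponentially few customers (Propositions 1 and 2).

### 1.2. Related Literature

*Customer Disengagement:* Our model and metric are those of BHPS. Schmit and Johari (2018), Ben-Porat et al. (2022) and Yang et al. (2024) study other models of abandonment, with expected reward or regret as the objective.

*Safe Bandits:* The closest algorithms assume that one action is known to be safe. Khezeli and Bitar (2020) and Moradipari et al. (2020) keep rewards above a threshold by mixing this action with exploratory ones. Pacchiano et al. (2025) prove $\tilde{\mathcal O}(\sqrt T)$ bounds that scale inversely with its safety margin. Hutchinson et al. (2024) combine phased elimination with safe rescaling. Our algorithm builds on these ideas and on the barycentric spanners of Awerbuch and Kleinberg (2008).

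For linear utilities and convex product sets, such methods can already be used to approach the optimal FSC with $\tilde{\mathcal O}(\sqrt T)$ regret, and we do not claim that consequence as new. They do not give the optimal FSC for general product sets, the nearly logarithmic rate, or the tradeoff in Theorem 2(c). Our probing game is related to the safely reachable set of Sui et al. (2015), except that the platform has no safe starting point and must choose which customers to give up.

*Lower Bounds:* Pacchiano et al. (2025) and Zhang et al. (2026) show that small safety margins are costly on worst-case instances. For finitely many types and probes, Han (2026) changes measure at the first use of a risky probe. He also observes that absolute continuity confines a perfectly safe learner to probes that are safe for every type. Both arguments appear below. Our additional difficulty is that the policy chooses which customers to protect. Finally, Ashutosh et al. (2021) and Hadiji and Stoltz (2023) show that logarithmic regret is just out of reach when the reward scale is unknown. Theorem 2(b) is an analogue in which the noise law is known and disengagement is the cause.

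## 2. Motivation

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Theorem 2 of BHPS takes the prior $\mathcal N(\bar u,s^2I_d)$, with $\|\bar u\|_2=1$ and $s=\sigma/d$, and a tolerance threshold $\rho>0$. For a set diameter $\gamma<1$, its FSC bound is a factor smaller than one times a lower estimate of $\Phi\big(-\rho/(s(1-\gamma))\big)$. The bound is therefore at most $\Phi(-\rho/s)<1/2$.

For example, take $\rho=1/2$ and $s=1/4$. The guarantee is then below $2.3\%$, although more than $97.7\%$ of customers tolerate the product $\bar u$. We will show that at least this larger fraction can be satisfied.

## 3. Problem Formulation

Products form a compact set $\mathcal V\subset\mathbb R^d$, where $d\ge2$. A customer has an unknown preference vector $u$, drawn from a known prior $\mathcal P$ with a density. The *value* of product $a$ is $u^\top a$. We write $h(u)=\max_{a\in\mathcal V}u^\top a$, call any maximizer a *favorite*, and call $h(u)-u^\top a$ the *shortfall* of $a$.

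In period $t$, the platform recommends $a_t\in\mathcal V$. Given the past, the response has law $Q_{u^\top a_t}$, where $Q_x$ is $\xi$-subgaussian about its mean $\mu(x)$. The known link $\mu$ is continuously differentiable, with $\mu'>0$ and $|\log\mu'(x)|\le C_0(1+|x|)$. The identity, logistic and exponential links all qualify.

Some impossibility results require *regular noise*. This means that the laws $Q_x$ are mutually absolutely continuous, and that on each compact interval $\mathrm{KL}(Q_x\|Q_{x'})\le\iota(x-x')^2$ for some constant $\iota$. Gaussian noise and logistic clicks are regular.

### 3.1. Disengagement Model

Fix $p\in(0,1]$ and $\rho>0$ with $\mu(\rho)>0$. The customer *tolerates* $a$ if $u^\top a\ge\rho$. After each product that she does not tolerate, she leaves with probability $p$ and receives zero utility thereafter. She is *eligible* if $h(u)\ge\rho$.

A policy specifies a possibly randomized, non-anticipating rule for each horizon $T\ge3$. As in BHPS, the rule may use $T$. If it does not, the policy is *horizon-free*.

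*Notation:* We let $\mathbb P_u$ be the law of the run in which customer $u$ responds for all $T$ periods. The actual interaction is this run cut off at her departure. Unmarked norms are Euclidean, and all choices from compact sets use Borel selection rules. Unless stated otherwise, constants $c,C>0$ may depend on the problem instance, but not on the customer, policy, horizon or regret cap.

### 3.2. Performance Metric

The expected regret of customer $u$ is
$$\mathcal R_T(u)=\mathbb E\sum_{t=1}^T\Big[\mu(h(u))-\mu(u^\top a_t)\,\mathbb 1\{\text{she is present in period }t\}\Big].$$
Every term is nonnegative for an eligible customer. She is *satisfied* if she is eligible and $\mathcal R_T(u)=\mathcal O(T^\nu)$ for some $\nu<1$. The FSC of a policy is the prior probability of its satisfied customers. We also define
$$F_T(R)=\sup_{\text{policies}}\mathcal P\big(h(u)\ge\rho,\ \mathcal R_T(u)\le R\big),\qquad F^*=\max_{a\in\mathcal V}\mathcal P(u^\top a\ge\rho).$$
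The last probability is continuous in $a$ by dominated convergence. We fix a maximizer $a^\circ$ and call it the *anchor*.

### 3.3. Fixed Exploration Sets

For a nonempty compact set $\Xi\subset\mathcal V$, let $W(\Xi)$ be the set of customers who tolerate all of $\Xi$ and have a favorite in $\Xi$. Define $F^{\rm fix}=\sup_\Xi\mathcal P(W(\Xi))$.

**Proposition 1 (Fixed Sets).** *(i) Suppose that a policy stays in a fixed set $\Xi$ and draws its first product from a fixed law with support $\Xi$, as the Constrained Bandit does. Then its FSC is at most $F^{\rm fix}$. (ii) Under regular noise, the supremum of the FSC over horizon-free policies equals $F^{\rm fix}$.*

Thus, constraining exploration in advance is the right design when $T$ is unavailable. The next result shows how far $F^{\rm fix}$ can fall below $F^*$.

**Proposition 2 (Failure of Fixed Sets).** *Let $\mathcal V=[-1,1]^d$ and $\mathcal P=\mathcal N(\mathbf 1/\sqrt d,\ \sigma^2I_d/d)$. Let $d\to\infty$ with $\sigma$ fixed and $\rho/\sqrt d\to\varrho\in[0,1)$, and define*
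$$\theta(\sigma)=2\Phi(1/\sigma)-1-2\sigma\phi(1/\sigma).$$
*Then $F^*\to1$. If $\varrho<\theta(\sigma)$, then $F^{\rm fix}\to1$. If $\varrho>\theta(\sigma)$, then $F^{\rm fix}\le e^{-cd}$ for large $d$, where $c>0$ depends only on $\sigma$ and $\varrho$.*

For fixed $\rho$, the transition occurs at $\sigma\approx1.14$. Both propositions are proved in Appendix A.1.

## 4. Expanding Exploration

### 4.1. Reduction to the Noiseless Case

**Definition 1.** In the *probing game*, the platform adaptively chooses $a_1,\dots,a_d\in\mathcal V$ and observes each value $u^\top a_k$ exactly. It then names a product $a_{d+1}$. It wins if the customer tolerates all $d+1$ products and $a_{d+1}$ is a favorite. Let $G$ be the supremum, over Borel strategies, of the probability of winning when $u\sim\mathcal P$.

The first probe must be tolerated, so $G\le F^*$.

**Theorem 1.** *Every policy has FSC at most $G$. Conversely, for each $\epsilon>0$ there are a policy and a set $K$ of eligible customers with $\mathcal P(K)\ge G-\epsilon$ and*
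$$\sup_{u\in K}\mathcal R_T(u)=\mathcal O\big(\sqrt{T\log T}\big).$$
*If $\mathcal V$ is finite, the bound is $\mathcal O(\log T)$. In particular, the supremum of the FSC over all policies is $G$.*

Appendix A.2 contains the proof. As an example, let $\mathcal V=\{e_1,e_2\}$, and let the two values be i.i.d. and exceed $\rho$ with probability $3/4$. Suppose that the first probe reveals a value at quantile $y\ge1/4$. Naming that product wins with probability $y$, while probing the other wins with probability $3/4$. Hence
$$G=\int_{1/4}^1\max\{y,3/4\}\,dy=\frac{19}{32},$$
which lies strictly between $F^{\rm fix}=18/32$ and $F^*=24/32$.

### 4.2. Algorithmic Strategy

On a convex product set, we can test a candidate $a$ through its shrunken copy
$$x_r(a)=(1-r)a^\circ+ra,\qquad 0<r\le1.$$
Shrinking preserves the customer's ranking of the candidates. If she values the anchor above $\rho$, she also tolerates every copy when $r$ is small. We use the copies to discard poor candidates, and we double $r$ once the survivors are known to be tolerable at the larger scale.

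### 4.3. Expanding Bandit Algorithm

Let $\ell=\log(2T^3)$. To *measure* a product to accuracy $\eta\le1$, recommend it repeatedly. After $n$ responses with average $\bar Y$, form the interval
$$I_n=\big\{x:\ |\mu(x)-\bar Y|\le\xi\sqrt{2\ell/n}\big\}.$$
Return its midpoint as soon as it is nonempty and has length at most $2\eta$.

Every nonempty compact set $X\ne\{0\}$ contains a *barycentric spanner*: a basis of its span in which each element of $X$ has coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). For $X=\{0\}$, we use the product $0$.

**Algorithm 1: Expanding Bandit$(A_0,r_0)$**

The inputs are a compact set $A_0\subset\mathcal V$ and a scale $r_0\in\{1,\frac12,\frac14,\dots\}$. We allow $r_0<1$ only when $\mathcal V$ is convex. Set $A=A_0$, $r=r_0$ and $\eta=1$. Repeat the following round until the interaction ends.

- *Step 1 (Estimation).* Measure each element of a barycentric spanner of $x_r(A)$ to accuracy $\eta/d$. By linearity, obtain an estimate $\hat y(a)$ of $u^\top x_r(a)$ for every $a\in A$. Let $\hat y^*=\max_{a\in A}\hat y(a)$.
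- *Step 2 (Elimination).* Replace $A$ by $\{a\in A:\hat y(a)\ge\hat y^*-2\eta\}$.
- *Step 3 (Expansion).* If $r<1$ and $\hat y^*\ge\rho+9\eta$, double $r$ and reset $\eta=1$. Otherwise, halve $\eta$.

### 4.4. Theoretical Guarantees

For a customer $u$, define
$$B=1+\max_{a\in\mathcal V}|u^\top a|,\qquad \kappa=\max_{|x|\le B}\max\{\mu'(x),1/\mu'(x)\},\qquad H(u)=C_1d^3\kappa^3B^3,$$
where $C_1\ge1$ is a sufficiently large constant depending only on $\xi$ and $\mu(\rho)$. Let $g$ be the smaller of $1$ and the infimum of the positive shortfalls in $A_0$. Put $\Psi=\min\{\sqrt{T\log T},\ (\log T)/g\}$. The algorithm uses none of these quantities.

**Lemma 1.** *Suppose that $A_0$ contains a favorite of $u$.*

*(i) If $r_0=1$ and $u$ tolerates all of $A_0$, then $\mathcal R_T(u)\le H(u)\Psi$.*

*(ii) If $\mathcal V$ is convex and $\Delta:=u^\top a^\circ-\rho\ge2Br_0$, then*
$$\mathcal R_T(u)\le H(u)\left(\frac{\log_2(\Delta/r_0)}{\Delta^2}\log T+\Psi\right).\tag{1}$$

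In our main result, the Expanding Bandit takes $A_0$ to be the vertex set if $\mathcal V$ is a polytope, and $A_0=\mathcal V$ otherwise.

**Theorem 2.** *Let $\mathcal V$ be convex with the origin in its interior. Let $\mathcal P$ have a positive continuous density bounded by $C_0e^{-\|u\|^2/C_0}$, as every nondegenerate Gaussian does for some $C_0$.*

*(a) The maximum FSC over all policies is $F^*$. Given any $\omega_T\to\infty$ with $1\le\omega_T\le\log T$, the Expanding Bandit with $r_0=2^{-\lceil\omega_T\rceil}$ attains it. Every customer with $u^\top a^\circ>\rho$ then has regret $\mathcal O(\sqrt{T\log T})$, and $\mathcal O(\omega_T\log T)$ if $\mathcal V$ is a polytope.*

*(b) Under regular noise and any policy, the eligible customers with regret $\mathcal O(\log T)$ have probability strictly less than $F^*$.*

*(c) Assume regular noise, and fix $1/2<\nu'<\nu<1$. There are $c,C>0$ such that, for all large $T$ and all $R\in[T^{\nu'},T^\nu]$,*
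$$F^*-C\sqrt{\frac{\log T}{R}}\ \le\ F_T(R)\ \le\ F^*-c\sqrt{\frac{\log T}{R}}.\tag{2}$$
*If $\mathcal V$ is a polytope, (2) holds for all $R\in[\log T,T^\nu]$. The Expanding Bandit with $r_0$ of order $\sqrt{\log T/R}$ achieves the left inequality.*

The proof, in Appendix A.3, has three steps. We first apply Lemma 1 and bound the probability of the customers for whom (1) is large. We then pair up customers who barely tolerate a common product, and show that at most one member of each pair can have regret at most $R$. Finally, we show that satisfying a fraction $F^*$ requires order $\log T$ evidence at each of infinitely many scales.

**Corollary 1.** *In the setting of Theorem 2 of BHPS, with $\mathcal V=[-1,1]^d$ and $\mathcal P=\mathcal N(\bar u,s^2I_d)$, the maximum FSC is*
$$F^*=\Phi\Big(\frac1s\max_{\|w\|_2=1}\big\{\bar u^\top w-\rho\|w\|_\infty\big\}\Big)\ \ge\ \Phi\Big(\frac{1-\rho}{s}\Big),$$
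*and it is attained with regret $\mathcal O(\log T\log\log T)$.*

*Proof:* Since $\rho>0$, the most widely tolerated product in a unit direction $w$ is $w/\|w\|_\infty$. It is tolerated exactly when $u^\top w\ge\rho\|w\|_\infty$, which gives the formula. Taking $w=\bar u$ gives the inequality, and Theorem 2(a) gives the rest. □

The constants in part (a) depend on the customer, whereas part (c) is uniform over customers. In particular, under regular noise, a common regret cap of $\sqrt T$ on the cube costs a fraction $\Theta(T^{-1/4}\sqrt{\log T})$ relative to $F^*$.

## 5. Discussion and Conclusions

Over a long, known horizon, the fraction of customers that a platform can satisfy depends only on the product set, the prior and the tolerance threshold. Noise determines how quickly that fraction is approached. On a convex product set, the only unavoidable loss in the limit comes from the first recommendation.

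Our results have several limitations. We improve on BHPS in the FSC and in the dependence of regret on $T$, but we have not optimized the dependence on $d$. We make no claim of computational efficiency and report no experiments. Also, the FSC requires each satisfied customer's probability of early departure to vanish, and Proposition 1 relies on this. Maximizing the expected number of retained customers is a different problem, which we leave open.

# Appendix

## A. Proofs of Main Results

The proofs use Lemmas 2–5, which are established independently in Appendix B.

### A.1. Fixed exploration sets

*Proof of Proposition 1:* (i) Suppose that an eligible customer does not tolerate some product of $\Xi$. The products she does not tolerate form a relatively open set, so the first draw hits this set with a positive probability independent of $T$. By Lemma 2(i), her regret is linear. It is also linear if the compact set $\Xi$ contains no favorite of hers. Hence all satisfied customers lie in $W(\Xi)$.

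(ii) Fix a horizon-free policy. By mutual absolute continuity, the support of $a_t$ under $\mathbb P_u$ is the same for all $u$. Let $\Xi$ be the closure of the union of these supports over $t$. If $u$ is satisfied, letting $T\to\infty$ in Lemma 2(i) gives $\mathbb P_u(u^\top a_t<\rho)=0$ for every $t$. She therefore tolerates all of $\Xi$. As in (i), she also has a favorite in $\Xi$, so the FSC is at most $\mathcal P(W(\Xi))$.

Conversely, given $\Xi$, restart Expanding Bandit$(\Xi,1)$ on blocks of lengths $4,8,16,\dots$, using each block length as the horizon. This policy is horizon-free. A customer in $W(\Xi)$ never leaves, and summing Lemma 1(i) over blocks bounds her regret by $\mathcal O(\sqrt{T\log T})$. □

*Proof of Proposition 2:* The product $\mathbf 1$ is tolerated with probability $\Phi((\sqrt d-\rho)/\sigma)$, so $F^*\to1$. The variables $x_i=\sqrt d\,u_i$ are independent copies of $X=1+\sigma Z$, where $Z$ is standard normal. Put $q=\Phi(-1/\sigma)$.

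*Case 1: $\varrho<\theta(\sigma)$.* Choose $\beta>0$ with $\varrho<\theta(\sigma)-4\beta$. Let $\Xi$ be the set of vertices with at most $(q+\beta)d$ negative entries. It contains the favorite $\operatorname{sgn}(u)$ with probability tending to one. Since $x_i\le2+(x_i-2)^+$, every $v\in\Xi$ satisfies
$$\frac{u^\top v}{\sqrt d}\ge\frac1d\sum_ix_i-4(q+\beta)-\frac2d\sum_i(x_i-2)^+.$$
We have $\mathbb E(X-2)^+=\sigma\phi(1/\sigma)-q$. The right side thus converges in probability to $\theta(\sigma)-4\beta>\varrho$, and $\mathcal P(W(\Xi))\to1$.

*Case 2: $\varrho>\theta(\sigma)$.* Let $X'=2-X$. By dominated convergence, as $\lambda\to\infty$,
$$\theta_\lambda:=\mathbb E\big[|\lambda X+X'|-\lambda|X|\big]\longrightarrow\mathbb E[X'\operatorname{sgn}X]=\theta(\sigma).$$
Fix $\lambda>0$ with $\theta_\lambda<\varrho$. For any $\Xi$, define
$$f(u)=\lambda\Big(\max_{a\in\Xi}u^\top a-\|u\|_1\Big)+\min_{a\in\Xi}u^\top a.$$
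Since $h(u)=\|u\|_1$, we have $f\ge\rho$ on $W(\Xi)$. The reflected vector $u'=2\cdot\mathbf 1/\sqrt d-u$ has the same law as $u$. Evaluating at a maximizer of $u^\top a$ over $\Xi$ gives
$$\lambda\max_{a\in\Xi}u^\top a+\min_{a\in\Xi}u'^\top a\le\|\lambda u+u'\|_1.$$
Taking expectations yields $\mathbb Ef(u)\le\theta_\lambda\sqrt d$.

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al. 2013, Theorem 5.6). As a function of the standardized coordinates, $f$ is Lipschitz with $L=(2\lambda+1)\sigma$. For large $d$, we conclude that
$$\mathcal P(W(\Xi))\le\exp\Big(-\frac{(\rho-\theta_\lambda\sqrt d)^2}{2(2\lambda+1)^2\sigma^2}\Big)\le e^{-cd},$$
uniformly in $\Xi$. □

### A.2. Reduction to the noiseless case

*Proof of Theorem 1:* The convex function $h$ is differentiable almost everywhere, so almost every customer has a unique favorite $v(u)$. The set $\{h=\rho\}$ is null, since each ray from the origin meets it at most once.

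*Step 1 (From a policy to a probing strategy).* Fix a policy, a horizon $T$ and $\gamma>0$, and let $N=\lfloor T/2\rfloor$. Simulate the first $N$ periods of the policy. Whenever it recommends a product outside the span of the earlier probes, probe that product. All other values are known by linearity, so every response can be drawn from the correct law.

Next, choose $t$ uniformly from $\{1,\dots,N\}$, and let $\Xi$ be the set of products within distance $\gamma$ of the simulated recommendation $a_t$. Probe elements of $\Xi$ outside the current span until none remain. Name the best product of $\Xi$. The probes are linearly independent, so there are at most $d$ of them. Spend any unused probes on the named product. By conditioning on its random seed, this strategy wins with probability at most $G$.

Let $S_\gamma$ be the set of satisfied customers who have a unique favorite and satisfy $h(u)-2\gamma\|u\|\ge\rho$. For $u\in S_\gamma$, compactness gives $D>0$ such that each product farther than $\gamma$ from $v(u)$ incurs regret at least $D$. With $\delta_T(u)$ as in Lemma 2, the following event has probability at least
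$$1-\delta_T(u)-\frac{\mathcal R_T(u)}{DN}\longrightarrow1:$$
all $N$ simulated recommendations are tolerated and $\|a_t-v(u)\|\le\gamma$. On this event, $\Xi$ contains $v(u)$ and lies within $2\gamma$ of it. All of $\Xi$ is then tolerated, and the strategy wins.

Fatou's lemma gives $\mathcal P(S_\gamma)\le G$. Letting $\gamma\downarrow0$ shows that the FSC is at most $G$.

*Step 2 (Making a probing strategy stable).* We may assume $\epsilon<G$. Take a strategy that wins with probability greater than $G-\epsilon$. Skip each probe that lies in the span of earlier ones, since its value is known, and spend the unused probes on the named product. No winning customer is lost. Write $a_k(u)$ for the resulting products and $y_k(u)=u^\top a_k(u)$ for their values.

A probe outside the span of its predecessors almost never has value exactly $\rho$. By absolute continuity, it suffices to check this for standard Gaussian $u$. In that case, by induction, the component of $u$ orthogonal to the earlier probes remains standard Gaussian given their values. The new value therefore has a conditional density. Since $\{h=\rho\}$ is also null, almost every winning customer has $y_k(u)>\rho$ for all $k\le d+1$.

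By Lusin's theorem, there is a compact set $K$ of such customers with $\mathcal P(K)>G-\epsilon$ on which every $a_k$ is continuous. Choose $\beta,M>0$ such that $y_k\ge\rho+\beta$ and $\|u\|\le M$ on $K$. Define
$$\chi(\eta)=\sup\big\{\|a_k(u)-a_k(u')\|:\ k\le d+1,\ u,u'\in K,\ |y_j(u)-y_j(u')|\le\eta\text{ for all }j<k\big\}.$$
Then $\chi(\eta)\to0$ as $\eta\downarrow0$. Otherwise, compactness would give two customers with the same first $k-1$ values and different $k$th products.

*Step 3 (From the stable strategy to a policy).* Let $\gamma=\beta/(2M)$. If $\mathcal V$ is finite, decrease $\gamma$ below the smallest distance between two products. Define the nondecreasing sequence $e_0=0$, $e_k=\eta+M\chi(2e_{k-1})$. Fix $\eta\in(0,1]$, independent of $T$, so small that $\chi(2e_d)\le\gamma$.

For $k=1,\dots,d+1$, the policy chooses $u_k\in K$ minimizing $\max_{j<k}|y_j(u_k)-\hat y_j|$ and sets $b_k=a_k(u_k)$. If $k\le d$, it measures $b_k$ to accuracy $\eta$ and calls the result $\hat y_k$. It then runs Expanding Bandit$(\Xi,1)$, where $\Xi$ is the set of products within $\gamma$ of $b_{d+1}$.

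Fix $u\in K$ and work on the event $\mathcal E$ of Lemma 4. Suppose that $|\hat y_j-y_j(u)|\le e_{k-1}$ for all $j<k$. The choice of $u_k$ gives $|y_j(u_k)-y_j(u)|\le2e_{k-1}$ for these $j$. Hence
$$\|b_k-a_k(u)\|\le\chi(2e_{k-1})\le\gamma,$$
and $|\hat y_k-y_k(u)|\le e_k$ if $k\le d$. By induction, every $b_k$ is tolerated. The set $\Xi$ contains the favorite $a_{d+1}(u)$ and lies within $2\gamma$ of it, so all of $\Xi$ is tolerated as well.

The $d$ measurements cost $\mathcal O(\log T)$ by Lemma 4. The proof of Lemma 1(i) is pathwise on $\mathcal E$, and bounds the remaining regret by $H(u)\sqrt{T\log T}$. If $\mathcal V$ is finite, $\Xi$ is a singleton and the remaining regret is zero. The complement of $\mathcal E$ contributes $\mathcal O(1)$. All of these bounds are uniform on $K$. □

### A.3. Proofs for Expanding Bandit

*Proof of Lemma 1:* Work on the event $\mathcal E$ of Lemma 4, with $\Lambda$ as defined there. Let $v\in A_0$ be a favorite, and put $m=h(u)-\rho\le B$.

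*Step 1 (Elimination).* By the spanner property, every estimate $\hat y(a)$ has error at most $\eta$. Since $v$ maximizes $u^\top x_r(a)$, it is never eliminated. Every survivor $a$ of a round satisfies
$$r\,\big(h(u)-u^\top a\big)\le4\eta.\tag{3}$$
By Lemma 4, a round whose products are tolerated and have shortfall at most $D$ costs at most $d^3\Lambda D/\eta^2$.

*Step 2 (Every recommendation is tolerated).* This is immediate in case (i). In case (ii), the products in $x_{r_0}(A_0)$ have value at least $u^\top a^\circ-2Br_0\ge\rho$. Define
$$M_r=u^\top x_r(v)-\rho=(1-r)\Delta+rm.$$
Since $m\ge\Delta$, this is nondecreasing in $r$, and $\max\{\Delta,rm\}\le M_r\le B$. Moreover, $|\hat y^*-\rho-M_r|\le\eta$. Whenever $r$ is doubled, we thus have $M_r\ge8\eta$. By (3), every survivor then satisfies
$$u^\top x_{2r}(a)-\rho=M_{2r}-2r\big(h(u)-u^\top a\big)\ge M_r-8\eta\ge0.$$
By induction, all recommendations are tolerated. In particular, they all have shortfall at most $m$.

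*Step 3 (Regret while $r<1$).* The scale is doubled whenever $\eta\le M_r/10$. Each round at scale $r$ therefore has $\eta\ge\min\{1,M_r/20\}\ge M_r/(20B)$. Summing a geometric series, scale $r$ costs at most $534\,d^3\Lambda B^2m/M_r^2$.

Let $L=\log_2(\Delta/r_0)\ge1$. At most $1+L+\log_2^+(1/m)$ scales have $rm\le\Delta$, and each has $M_r^{-2}\le\Delta^{-2}$. Over the other scales, $\sum(rm)^{-2}\le\frac43\Delta^{-2}$. Since $m\log_2^+(1/m)\le1$,
$$\sum_r\frac m{M_r^2}\le\frac{m\big(\tfrac73+L+\log_2^+(1/m)\big)}{\Delta^2}\le\frac{5BL}{\Delta^2}.$$
This gives the first term of (1).

*Step 4 (Regret once $r=1$).* The first round costs at most $d^3\Lambda B$. By (3), a later round with accuracy parameter $\eta$ uses products with shortfall at most $8\eta$, so it costs at most $8d^3\Lambda/\eta$.

For any $\eta_0\in(0,1]$, the rounds with $\eta\ge\eta_0$ cost at most $d^3\Lambda(B+16/\eta_0)$ in total. The other rounds cost at most $8\kappa\eta_0T$, and they cost nothing if $8\eta_0\le g$. Taking $\eta_0=\sqrt{\log T/T}$, or $\eta_0=g/8$ when $g>0$, gives the term $H(u)\Psi$. Since $\Psi\ge1$, this term also absorbs the contribution of $\mathcal E^c$ when $C_1$ is large enough. □

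*Proof of Theorem 2:* Choose $\alpha>0$ such that $\mathcal V$ contains the ball of radius $\alpha$ about the origin. Then $h(u)\ge\alpha\|u\|$ for all $u$.

*Step 1 (Part (a) and the left inequality in (2)).* By Theorem 1, no FSC exceeds $G\le F^*$. Take $r_0=2^{-\lceil\omega_T\rceil}$. Every customer with $\Delta>0$ meets the condition of Lemma 1(ii) for large $T$, and the first term of (1) is $\mathcal O(\omega_T\log T)$. For a polytope, $A_0$ is finite, so $g>0$ and $\Psi=\mathcal O(\log T)$. Since $\mathcal P(\Delta>0)=F^*$, part (a) follows.

For (2), let $\epsilon=\sqrt{\log T/R}\le1$ and take $r_0\in(\epsilon/2,\epsilon]$. By Lemma 5, $\mathcal P(0\le\Delta<4\epsilon H(u))\le C\epsilon$. If $\Delta\ge4\epsilon H(u)$, then Lemma 1(ii) applies. Using $\log_2x\le x$, the first term of (1) is at most
$$\frac{H(u)\log T}{r_0\Delta}\le\frac{\log T}{2\epsilon^2}=\frac R2.$$

It remains to show that $\mathcal P(H(u)\Psi>R/2)\le C\epsilon$. For a polytope, this event implies $g<2\epsilon^2H(u)$. Then either $2\epsilon^2H(u)>1$, or $|u^\top(v-v')|<2\epsilon^2H(u)$ for two distinct vertices $v,v'$. Markov's inequality and Lemma 5 bound the total probability by $C\epsilon^2$.

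For general $\mathcal V$ and $R\ge T^{\nu'}$, the event implies $H(u)>T^{\nu'-1/2}/(2\sqrt{\log T})$. All moments of $H$ are finite, so this has probability at most $CT^{-1/2}\le C\epsilon$.

*Step 2 (The right inequality in (2)).* Fix a policy and $R\in[\log T,T^\nu]$. Let $S$ be the set of eligible customers with regret at most $R$. By taking $c\le F^*$, we may assume that $S$ is nonempty. On $S$, we have $\delta_T(u)\le\delta:=2T^{\nu-1}/(p\mu(\rho))$. Now set $\epsilon=c_1\sqrt{\log T/R}$, where $c_1\in(0,1]$ is a small constant. We claim that, for large $T$,
$$\text{no }u,u'\in S\text{ satisfy both }h(u)\ge\rho+2\text{ and }h(u+u')\le2\rho+\epsilon.\tag{4}$$

Suppose that such a pair exists, and let $X$ be the set of products that both tolerate. On $X$, both values lie in $[\rho,\rho+\epsilon]$. Each product of $X$ therefore gives $u$ regret at least $D=\mu(\rho+2)-\mu(\rho+1)$, and its two response laws have divergence at most $\iota\epsilon^2$. Lemma 3 with $J=1$ yields
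$$\lceil2R/D\rceil\,\iota\epsilon^2\ge\tfrac14\log(1/\delta)-\log2.$$
The left side is at most $(2/D+1)\iota c_1^2\log T$, while the right side is $\frac{1-\nu}4\log T-\mathcal O(1)$. This is impossible for small $c_1$ and large $T$, which proves (4).

By Lemma 2(ii), for large $T$ some product $a$ is tolerated by all of $S$. Since $\rho>0$, we may scale $a$ up to the boundary of $\mathcal V$. A supporting hyperplane at $a$ gives a vector $z$ with $z^\top a=h(z)=1$. We have $\|a\|\ge\alpha$ and $\|z\|\le1/\alpha$.

Let $u_\perp$ be the component of $u$ orthogonal to $a$, let $M=(\rho+2)/\alpha$, and define
$$Z=\big\{u:\ \rho\le u^\top a\le\rho+\epsilon,\ \ M\le\|u_\perp\|\le M+1\big\}.$$
Since $d\ge2$ and $\mathcal V$ is bounded, $Z$ has volume at least $c\epsilon$. Pair each $u\in Z$ with
$$u'=(2\rho+\epsilon)z-u.$$
This map preserves volume. Its image $Z'$ also lies in the slab $\rho\le u^\top a\le\rho+\epsilon$.

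Every pair has $h(u)\ge\rho+2$ and $h(u+u')=2\rho+\epsilon$. By (4), at least one member lies outside $S$. Hence $Z\setminus S$ or $Z'\setminus S$ has at least half the volume of $Z$. Both sets lie in a fixed ball, on which the prior density is bounded below. Since $S$, $Z$ and $Z'$ all lie in the half-space $\{u^\top a\ge\rho\}$,
$$\mathcal P(S)\le\mathcal P(u^\top a\ge\rho)-c\epsilon\le F^*-c\epsilon.$$

*Step 3 (Part (b)).* Let $S$ now be the set of eligible customers with regret $\mathcal O(\log T)$, and suppose that $\mathcal P(S)\ge F^*$. By Lemma 2(ii), $S$ lies in a half-space $\mathcal H=\{u^\top a\ge\rho\}$ with $a\in\mathcal V$. Since $\mathcal P(\mathcal H)\le F^*$ and the density is positive, $\mathcal H\setminus S$ is Lebesgue null.

Let $w_1,\dots,w_{d-1}$ be an orthonormal basis of $a^\perp$, and put $N(x)=\max_i|w_i^\top x|$. Translations along $w_i$ preserve $\mathcal H$. Thus, for almost every $u\in\mathcal H$, the set $S$ contains $u$ and all the customers $u\pm2^kw_i$ with $k\in\mathbb N$.

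Choose such a $u$ with no favorite on the line $\mathbb Ra$. This is possible: when $\rho<u^\top a<\rho+1$, the values of products on that line are bounded, whereas $h(u)\ge\alpha\|u\|$ is large for all large $\|u\|$. With $B=B(u)$, define the decreasing sets
$$X_k=\{x\in\mathcal V:\ 2^kN(x)\le B\}.$$
By compactness, there are $k_0$ and $D>0$ such that every product of $X_{k_0}$ gives $u$ regret at least $D$.

A product outside $X_k$ has negative value for one of the $2(d-1)$ customers $u\pm2^kw_i$. For $x\in X_k$, their values lie in $[-2B,2B]$ and differ from $u^\top x$ by at most $2^kN(x)$. Let $\iota$ be the regularity constant of this interval.

Choose $C_u>0$ with $\mathcal R_T(u)\le C_u\log T$, and let $n=\lceil2C_u\log T/D\rceil$. For each fixed $k\ge k_0$ and all large $T$, Lemma 3 with $\delta=T^{-1/2}$ gives
$$\iota\,\mathbb E_u\sum_{t\le n}4^kN(a_t)^2\,\mathbb 1\{a_t\in X_k\}\ge\frac{\log T}{16d}-\log2.$$
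For any product $x$, we have $\sum_k4^kN(x)^2\mathbb 1\{x\in X_k\}\le\frac43B^2$. Sum the displayed inequality over $j$ consecutive values of $k$, divide by $\log T$, and let $T\to\infty$. We obtain
$$\frac{8\iota B^2C_u}{3D}\ge\frac j{16d}.$$
The left side does not depend on $j$, so a large $j$ gives a contradiction. □

## B. Auxiliary Results

For an eligible customer, define $\delta_T(u)=2\mathcal R_T(u)/(p\mu(\rho)T)$.

**Lemma 2.** *(i) Every eligible customer satisfies $\mathbb P_u(u^\top a_t<\rho\text{ for some }t\le T/2)\le\delta_T(u)$.*

*(ii) Let $\mathcal V$ be convex, and let $S$ be a set of eligible customers. Suppose that, for any $d+1$ members of $S$, there is a horizon at which all of them have $\delta_T<1/(d+1)$. Then some product is tolerated by all of $S$.*

*Proof:* (i) The customer is present at the first recommendation that she does not tolerate, and then leaves with probability $p$. If she leaves by period $T/2$, her regret is at least $\mu(\rho)T/2$.

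(ii) The law of $a_1$ does not depend on $u$. By (i) and a union bound, any $d+1$ of the compact convex sets $\{a\in\mathcal V:u^\top a\ge\rho\}$, $u\in S$, have a common point. By Helly's theorem, all of them do. □

**Lemma 3.** *Let $u,u_1,\dots,u_J$ be eligible customers, all with $\delta_T\le\delta\le1/4$, and let $\mathcal R_T(u)\le R$ with $R>0$. Let $X\subset\mathcal V$ be closed. Suppose that each product in $X$ gives $u$ regret at least $D>0$, and that no product outside $X$ is tolerated by all $J+1$ customers. Let $\tau$ be the first period with $a_\tau\notin X$, and assume that $n=\lceil2R/D\rceil\le T/2$. Then, for some $j$,*
$$\mathbb E_u\sum_{t\le n,\ t<\tau}\mathrm{KL}\big(Q_{u^\top a_t}\,\big\|\,Q_{u_j^\top a_t}\big)\ge\frac{\log(1/\delta)}{4J}-\log2.$$

*Proof:* By Lemma 2(i), $u$ tolerates the first $n$ recommendations with probability at least $3/4$. If she does and $\tau>n$, her regret is at least $2R$, so this joint event has probability at most $1/2$. With probability at least $1/4$, therefore, $\tau\le n$ and she tolerates $a_\tau$.

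It follows that some event $E_j=\{\tau\le n,\ u_j^\top a_\tau<\rho\}$ has $\mathbb P_u(E_j)\ge1/(4J)$. On the other hand, Lemma 2(i) gives $\mathbb P_{u_j}(E_j)\le\delta$.

The event $E_j$ is determined by the policy's random seed and the responses in periods $t\le n$ with $t<\tau$. By the chain rule, the divergence between the laws of these data under $u$ and $u_j$ is the left side of the claim. By data processing (see Garivier et al. 2019), it is at least the divergence between Bernoulli laws with means $\mathbb P_u(E_j)$ and $\mathbb P_{u_j}(E_j)$. The latter is at least $\mathbb P_u(E_j)\log(1/\mathbb P_{u_j}(E_j))-\log2$. □

**Lemma 4.** *Let $u$ be eligible, and put $\Lambda=(1+8\xi^2)\kappa^3\ell$. There is an event $\mathcal E$ on which every measurement to accuracy $\eta$ has error at most $\eta$ and lasts at most $\Lambda/(\kappa\eta^2)$ periods. On $\mathcal E$, measuring a product with shortfall $D$ while the customer is present costs at most $\Lambda D/\eta^2$. The complement of $\mathcal E$ contributes at most $\mu(\rho)+2\kappa B$ to her expected regret.*

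*Proof:* Let $\mathcal E$ be the event that the noise sum over every block of $n$ consecutive periods has absolute value at most $\xi\sqrt{2\ell n}$, for every $n$. There are at most $T^2$ blocks. By the subgaussian martingale tail bound, each fails with probability at most $2e^{-\ell}=T^{-3}$. Thus $\mathbb P_u(\mathcal E^c)\le1/T$. Regret in any period is at most $\mu(\rho)+2\kappa B$, which proves the last claim.

On $\mathcal E$, the interval $I_n$ contains the true value $x_0$, and each $x\in I_n$ satisfies $|\mu(x)-\mu(x_0)|\le2\xi\sqrt{2\ell/n}$. Since $x_0\pm\eta\in[-B,B]$, we also have $|\mu(x_0\pm\eta)-\mu(x_0)|\ge\eta/\kappa$. Hence $I_n\subset[x_0-\eta,x_0+\eta]$ once $n\ge8\xi^2\kappa^2\ell/\eta^2$. This gives the error and duration bounds. Each period of the measurement costs at most $\kappa D$. □

**Lemma 5.** *Under the prior assumption of Theorem 2, all moments of $H(u)$ are finite. For each $z\ne0$, there is a constant $C_z$ such that $\mathcal P(|u^\top z-b|\le tH(u))\le C_zt$ for all $b\in\mathbb R$ and $t>0$.*

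*Proof:* Consider the shell $n-1\le\|u\|<n$ for an integer $n\ge1$. On it, the assumption on $\mu'$ gives $H(u)\le e^{Cn}$, and the density is at most $C_0e^{-(n-1)^2/C_0}$. The shell has volume at most $(2n)^d$. Its intersection with the stated event has volume at most $2te^{Cn}(2n)^{d-1}/\|z\|$. Summing over $n$ proves both claims. □
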